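# A Short Proof of the Robust Mean Steering Guarantee in Data-Driven Density Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the DUST framework of Pilipovsky and Tsiotras for steering the state distribution of an unknown linear system from noisy data. Its robust mean steering theorem states that a certain finite-horizon convex program, when feasible, yields a feedback law on the mean that meets polyhedral constraints for all model errors within given norm bounds. We prove this theorem by one scalar recursion along the trajectory, without computing the perturbed closed-loop map. The proof uses no auxiliary theorem, keeps every constant, and also covers nonlinear and time-varying errors with the same gain bounds. We include short proofs of the two other theorems established in that work, a covariance certificate and a maximum likelihood formula, for positive definite covariances. Finally, we show that a separate claim of that work, its reduced chi-square confidence radius, can fail for data from a single finite trajectory. We record valid radii for Gaussian noise of known covariance.

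## 1 Introduction

A controller designed from noisy data is applied to a plant that differs from the identified model. Certifying it requires a bound on the effect of this mismatch after it has circulated through the feedback loop. In density steering, such a bound is needed for both the mean and the covariance of the state.

Pilipovsky and Tsiotras [1] address this problem with their DUST framework. They estimate the noise in the data, bound the estimation error, and solve robust programs for data-driven mean steering (DD-MS) and covariance steering (DD-CS). Apart from quoted results, their paper proves three theorems, none of which it labels as the main one. We take the main theorem to be the robust DD-MS guarantee [1, Section 6.2 and Appendix G], the last theorem of the main text. The other two are treated here as well.

The DD-MS program adapts one of Chen, Wang, Morari, Preciado and Matni [2], which is based on system level synthesis (SLS) [3]. Both [1] and [2] obtain the perturbed closed-loop map from the robust SLS theorem and rearrange it with the Woodbury identity. The proof in [1] then expands the map in a finite Neumann series, regroups the factors, and estimates them using a block-matrix norm inequality. We know of no other proof of the guarantee for this program.

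We work instead with the one-step prediction errors of the nominal model. If $s_k$ is the Euclidean norm of the first $k$ errors, the constraints of the program give directly

$$s_0=0,\qquad s_{k+1}\le\gamma+\tau s_k,$$

where $\gamma$ and $\tau$ are parameters of the program. Iterating this inequality gives exactly the margin that the program reserves.

The ingredients of this argument have a history. Treating model error as an additive disturbance is common in robust predictive control [4]. It has been combined with SLS in [5,6], for different programs that optimize over stagewise disturbance bounds. Truncating a signal to exploit causality is the classical small-gain device [7]. The closest work in method is that of Ho [8], who applies truncation to the internal state of an SLS controller to prove stability when the loop gain is below one. Our contribution is to show that these elementary ideas prove the theorem of [1] outright, for the unmodified program and every $\tau>0$.

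Section 2 sets up the problem. Section 3 states the main theorem, which is proved in Appendix A. Sections 4 and 5 treat covariance steering and noise estimation, and are not needed for the main proof.

### Contributions

1. We give a short, self-contained proof of the robust DD-MS theorem, under a weaker hypothesis on the model error (Theorem 1 and Corollary 2).
2. For positive definite initial and noise covariances, we obtain the DD-CS certificate and its robust version from one congruence (Theorem 3).
3. We give a three-sample counterexample to the reduced chi-square radius of [1, Appendix F] (Proposition 6).

Theorem 4 and Proposition 5 complete the statistical part of the framework. They use known arguments, and we claim no novelty for them.

### Notation

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $[a;b]$ for vertical stacking, $M^\dagger$ for the pseudoinverse, and $Q_{\chi^2_p}$ for the quantile function of the chi-square law with $p$ degrees of freedom. A matrix acting on stacked signals is *causal* if it is block lower triangular with respect to time.

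## 2 Problem Formulation

### 2.1 Problem Statement

The plant is

$$x_{k+1}=Ax_k+Bu_k+\xi_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$

with $A$ and $B$ unknown. Each $\xi_k\sim\mathcal N(0,\Sigma_\xi)$ is independent of $(x_0,u_0,\dots,u_k,\xi_0,\dots,\xi_{k-1})$. Under the policy $u_k=K_k(x_k-\mu_k)+v_k$, the state mean $\mu_k$ and covariance $P_k$ obey

$$\mu_{k+1}=A\mu_k+Bv_k,\qquad P_{k+1}=(A+BK_k)P_k(A+BK_k)^\top+\Sigma_\xi.\tag{2}$$

Fix a horizon $N\ge1$ and the initial moments $\mu_0$ and $P_0=\Sigma_i$. Let

$$\mu=[\mu_0;\dots;\mu_N],\qquad v=[v_0;\dots;v_N],\qquad z=[\mu;v].$$

**Problem 1 (DD-MS).** Find a causal $L$ such that $v=L\mu$ yields $Fz\le b$. The rows $F_j^\top z\le b_j$ collect the state, input and terminal constraints.

**Problem 2 (DD-CS).** Find gains $K_k$ such that $P_N\preceq\Sigma_f$.

### 2.2 Data-Driven Parameterization

An experiment of length $T$ on (1) produces matrices $U_0$, $X_0$ and $X_1$, whose columns are the inputs, states and successor states. With $\Xi$ the matrix of unobserved noise samples,

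$$X_1=[B\ \ A]\,\mathcal S+\Xi,\qquad \mathcal S=[U_0;X_0].\tag{3}$$

As in [1], $\mathcal S$ is assumed to have full row rank. The nominal model is $[\hat B\ \ \hat A]=X_1\mathcal S^\dagger$, and its errors are $\Delta A=A-\hat A$ and $\Delta B=B-\hat B$.

## 3 Robust DD-MS

This section is deterministic and applies to any nominal pair $(\hat A,\hat B)$.

### 3.1 Robust Problem Formulation

Let $Z$ be the block downshift on $N+1$ blocks of size $n$, and set

$$\hat{\mathcal A}=\operatorname{blkdiag}(I_N,0)\otimes\hat A,\qquad \hat{\mathcal B}=\operatorname{blkdiag}(I_N,0)\otimes\hat B.$$

The decision variable is $\Phi=[\Phi_x;\Phi_u]$, where $\Phi_x\in\mathbb R^{(N+1)n\times(N+1)n}$ and $\Phi_u\in\mathbb R^{(N+1)m\times(N+1)n}$ are causal. Write $\Phi=[\Phi^0\ \ \Phi^w]$, where $\Phi^0$ consists of the first $n$ columns. Given $\varepsilon_A,\varepsilon_B\ge0$, $\tau,\gamma>0$ and $\theta\in(0,1)$, define

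$$W=\operatorname{blkdiag}\Big(\frac{\varepsilon_A}{\theta}I_{(N+1)n},\ \frac{\varepsilon_B}{1-\theta}I_{(N+1)m}\Big).$$

The program of [1] minimizes a convex quadratic tracking cost of the nominal trajectory $\Phi^0\mu_0$, subject to

$$[\,I-Z\hat{\mathcal A}\quad -Z\hat{\mathcal B}\,]\,\Phi=I,\tag{4a}$$

$$F_j^\top\Phi^0\mu_0+\|F_j^\top\Phi^w\|\,\frac{1-\tau^N}{1-\tau}\,\gamma\le b_j\quad\text{for all }j,\tag{4b}$$

$$\|W\Phi^w\|\le\tau,\qquad \|W\Phi^0\mu_0\|\le\gamma.\tag{4c}$$

At $\tau=1$, the fraction in (4b) is read as $N$.

### 3.2 Constraint Satisfaction via a Scalar Recursion

**Theorem 1.** *Let $\Phi_x,\Phi_u$ be causal and satisfy (4). Then $L=\Phi_u\Phi_x^{-1}$ is well defined and causal. Let $z=[\mu;v]$ be any trajectory from $\mu_0$ with $v=L\mu$ whose prediction errors $d_k=\mu_{k+1}-\hat A\mu_k-\hat Bv_k$ satisfy*

$$\|d_k\|\le\varepsilon_A\|\mu_k\|+\varepsilon_B\|v_k\|,\qquad 0\le k<N.\tag{5}$$

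*Then $Fz\le b$.*

**Proof.** See Appendix A.

The theorem of [1] is the case of constant linear errors. We state it in both of the forms used there.

**Corollary 2.** *Let $\Phi_x,\Phi_u$ be causal and satisfy (4). Then $L=\Phi_u\Phi_x^{-1}$ solves Problem 1 for all $\|\Delta A\|\le\varepsilon_A$ and $\|\Delta B\|\le\varepsilon_B$. Equivalently, for all such errors,*

$$F\big(I+\Phi\Lambda(I-\Phi\Lambda)^{-1}\big)\Phi^0\mu_0\le b,\tag{6}$$

*where $\Lambda=Z\,[\,I_{N+1}\otimes\Delta A\ \ \ I_{N+1}\otimes\Delta B\,]$. Hence (4) is a conservative convex approximation of the robust program with constraints (4a) and (6).*

**Proof.** See Appendix B.

The table compares the proof with that of [1, Section 6.2 and Appendix G].

| Task | Proof in [1] | Appendix A |
|---|---|---|
| Describe the closed loop | Nominal and robust SLS theorems, then the Woodbury identity | Apply (4a) to one vector |
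| Combine the two error bounds | Weighted factorization and a block-matrix norm inequality | $\theta+(1-\theta)=1$ |
| Accumulate the error | Nilpotency, Neumann expansion, regrouping and termwise estimates | One scalar recursion |

**Remark 1.** Appendix A applies unchanged to any vector $p$-norm, $1\le p\le\infty$, with the induced norm in (4c) and the dual norm in (4b). For $p=\infty$ and $\theta=1/2$, it gives the disturbance-free case of [2, Theorem 4] for memoryless model errors.

## 4 Robust DD-CS

Let $\tilde\Xi$ be any estimate of $\Xi$, let $\tilde X=X_1-\tilde\Xi$, and let $\rho\ge0$. The robust DD-CS program of [1] has symmetric variables $\Sigma_k$, variables $S_k\in\mathbb R^{T\times n}$, and scalar multipliers $\lambda_k$. Its constraints include $\Sigma_0=\Sigma_i$, $\Sigma_N=\Sigma_f$ and, for $0\le k<N$,

$$\Sigma_k=X_0S_k,\qquad
\begin{bmatrix}
\lambda_kI_T&0&-\rho S_k\\
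0&\Sigma_{k+1}-\Sigma_\xi-\lambda_kI_n&\tilde XS_k\\
-\rho S_k^\top&S_k^\top\tilde X^\top&\Sigma_k
\end{bmatrix}\succeq0.\tag{7}$$

**Theorem 3.** *Suppose that these constraints hold, that $\Sigma_i,\Sigma_\xi\succ0$, and that $\|\Xi-\tilde\Xi\|\le\rho$. Then the gains $K_k=U_0S_k\Sigma_k^{-1}$ are well defined and give $P_k\preceq\Sigma_k$ for $0\le k\le N$. In particular, they solve Problem 2.*

**Proof.** See Appendix C.

Taking $\tilde\Xi=\Xi$ and $\rho=\lambda_k=0$ gives the theorem of [1, Appendix A].

## 5 Noise Estimation and Uncertainty Sets

### 5.1 ML Noise Estimation

Let $\Pi=\mathcal S^\dagger\mathcal S$ be the orthogonal projector onto the row space of $\mathcal S$. The maximum likelihood (ML) problem of [1] is equivalent to minimizing

$$f(Y,\Sigma)=T\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}YY^\top)\tag{8}$$

over $\Sigma\succ0$ and candidate noise realizations $Y$ with $(X_1-Y)(I-\Pi)=0$. Define

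$$\hat\Xi=X_1(I-\Pi),\qquad \hat\Sigma=\tfrac1T\hat\Xi\hat\Xi^\top=\tfrac1TX_1(I-\Pi)X_1^\top.$$

**Theorem 4** (cf. [1, Theorem 7]). *If $\hat\Sigma\succ0$, then $(\hat\Xi,\hat\Sigma)$ is the unique global minimizer of this problem. Otherwise the problem is unbounded below.*

**Proof.** See Appendix D.

The proof in [1] solves the first-order necessary conditions. Appendix D uses the textbook argument for multivariate regression [9], which also gives global optimality.

### 5.2 Uncertainty Set Synthesis

By (3),

$$\Delta\Xi:=\Xi-\hat\Xi=\Xi\Pi,\qquad [\Delta B\ \ \Delta A]=-\Delta\Xi\,\mathcal S^\dagger.$$

On the event $\|\Delta\Xi\|\le\rho$, the error hypothesis of Theorem 3 therefore holds with $\tilde\Xi=\hat\Xi$. The error bounds of Corollary 2 hold with $\varepsilon_A=\varepsilon_B=\rho/\sigma_{\min}(\mathcal S)$.

**Proposition 5.** *Let $\Sigma_\xi\succ0$ and $\delta\in(0,1)$, and let $\mathcal S$ have full row rank almost surely. Then $\mathbb P(\|\Delta\Xi\|\le\rho)\ge1-\delta$ in each of the following cases.*

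*(i) $\rho^2=\|\Sigma_\xi\|\,Q_{\chi^2_{nT}}(1-\delta)$.*

*(ii) $\rho^2=\|\Sigma_\xi\|\,Q_{\chi^2_{n(n+m)}}(1-\delta)$, and the data (3) are collected so that $\mathcal S$ is independent of $\Xi$, as with separate one-step experiments from preassigned states and inputs.*

*(iii) For some $\kappa>0$ fixed before the experiment,*

$$\rho^2=\|\Sigma_\xi\|\Big(1+\frac{\kappa}{\sigma_{\min}^2(\mathcal S)}\Big)\Big(n\log\det\big(I+\mathcal S\mathcal S^\top/\kappa\big)+2\log\frac1\delta\Big).$$

**Proof.** See Appendix E.

Radii (i) and (ii) are those of [1, Section 5.2]. Radius (iii) comes from the method of mixtures for self-normalized sums [10,11].

Radius (ii) is asserted in [1, Appendix F] for a single finite trajectory as well. That argument treats $\Pi$ as independent of $\Xi$, although the recorded states depend on earlier noise samples. The assertion is false in general, so we cannot reprove it as stated. The following example is motivated by the unit-root analysis of Dickey and Fuller [12].

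**Proposition 6.** *Let $n=m=1$, $T=3$, $\Sigma_\xi=1$, $x_0=0$, and*

$$A=1-\epsilon,\qquad B=\epsilon,\qquad (u_0,u_1,u_2)=(1,1,1+\epsilon).$$

*For every sufficiently small $\epsilon>0$, the system is stable and controllable, $\mathcal S$ has full row rank almost surely, and there is a $\delta\in(0,1/2]$ such that*

$$\mathbb P\big(\|\Delta\Xi\|^2\le Q_{\chi^2_2}(1-\delta)\big)<1-\delta.$$

**Proof.** See Appendix F.

## 6 Discussion and Open Problems

Theorems 1 and 3 are deterministic, so Proposition 6 does not affect them. It affects only the probability that can be attached to their hypotheses. For a single trajectory, radii (i) and (iii) remain valid. We have not determined the smallest valid radius.

As in [1], both steering guarantees assume that the corresponding program is feasible. Also as in [1], the law $v=L\mu$ acts on the true mean, which is not available from a single realization of an unknown plant. A guarantee for feedback on an estimated mean would need an additional error analysis.

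## 7 Conclusion

The robust mean steering theorem of DUST follows from a scalar recursion for the accumulated prediction error. This argument removes the need for a formula for the perturbed closed loop, and it shows that the same convex program protects against every error satisfying (5).

# Appendices

## A Proof of Theorem 1

By (4a), $\Phi_x=I+Z(\hat{\mathcal A}\Phi_x+\hat{\mathcal B}\Phi_u)$ is lower triangular with unit diagonal, so $L$ exists and is causal. Let $d=[d_0;\dots;d_{N-1}]$. Since $z=\Phi\,\Phi_x^{-1}\mu$, applying (4a) to the vector $\Phi_x^{-1}\mu$ gives

$$\Phi_x^{-1}\mu=\mu-Z(\hat{\mathcal A}\mu+\hat{\mathcal B}v)=[\mu_0;d].$$

Therefore

$$z=\Phi^0\mu_0+\Phi^wd.\tag{A.1}$$

Let $y_k=\big[\frac{\varepsilon_A}{\theta}\mu_k;\frac{\varepsilon_B}{1-\theta}v_k\big]$ be the time-$k$ part of $Wz$. By (5),

$$\|d_k\|\le\theta\|y_k\|+(1-\theta)\|y_k\|=\|y_k\|.$$

Let $d^k=[d_0;\dots;d_{k-1};0;\dots;0]$. By causality, replacing $d$ with $d^k$ in (A.1) leaves $y_0,\dots,y_k$ unchanged. Hence (4c) gives, for $0\le k<N$,

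$$\|d^{k+1}\|\le\|[y_0;\dots;y_k]\|\le\|W\Phi^0\mu_0+W\Phi^wd^k\|\le\gamma+\tau\|d^k\|.$$

Since $d^0=0$ and $d^N=d$, we get $\|d\|\le\gamma(1+\tau+\dots+\tau^{N-1})$. By (A.1), the Cauchy–Schwarz inequality and (4b),

$$F_j^\top z\le F_j^\top\Phi^0\mu_0+\|F_j^\top\Phi^w\|\,\|d\|\le b_j.\qquad\blacksquare$$

## B Proof of Corollary 2

Under (2), the errors $d_k=\Delta A\,\mu_k+\Delta B\,v_k$ satisfy (5). Theorem 1 therefore gives $Fz\le b$.

It remains to translate this into the notation (6). Since $\Lambda z=[0;d]$, equation (A.1) reads

$$z=\Phi^0\mu_0+\Phi\Lambda z.$$

With coordinates ordered by time, $I-\Phi\Lambda$ is triangular with unit diagonal, so $z=(I-\Phi\Lambda)^{-1}\Phi^0\mu_0$. Substituting this on the right of the display shows that the left side of (6) is $Fz$. ∎

## C Proof of Theorem 3

The diagonal blocks in (7) give $\lambda_k\ge0$ and $\Sigma_{k+1}\succeq\Sigma_\xi\succ0$. Since also $\Sigma_0\succ0$, the gains are well defined. Write $\Xi-\tilde\Xi=\rho H$ with $\|H\|\le1$, and let $A_k=A+BK_k$. By (3),

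$$(\tilde X-\rho H)S_k=(AX_0+BU_0)S_k=A_k\Sigma_k.$$

Multiply the block matrix in (7) by $[\,H\ \ I\ \ {-A_k}\,]$ on the left and by its transpose on the right. The result is

$$\Sigma_{k+1}-\Sigma_\xi-A_k\Sigma_kA_k^\top\succeq\lambda_k(I-HH^\top)\succeq0.$$

Together with (2), this gives $\Sigma_{k+1}-P_{k+1}\succeq A_k(\Sigma_k-P_k)A_k^\top$. The claim follows by induction from $\Sigma_0=P_0$. ∎

## D Proof of Theorem 4

The matrix $\hat\Xi$ is feasible. Every feasible $Y$ equals $\hat\Xi+E$ with $E=Y\Pi$. Since $\hat\Xi E^\top=0$, we have $YY^\top=T\hat\Sigma+EE^\top$.

Suppose $\hat\Sigma\succ0$, and let $\ell_1,\dots,\ell_n$ be the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Then

$$f(Y,\Sigma)-f(\hat\Xi,\hat\Sigma)=\|\Sigma^{-1/2}E\|_{\rm F}^2+T\sum_{i=1}^n(\ell_i-1-\log\ell_i).$$

Every term is nonnegative, and all vanish exactly when $E=0$ and $\Sigma=\hat\Sigma$.

If $\hat\Sigma$ is singular, then $f(\hat\Xi,\hat\Sigma+tI)\le T\log\det(\hat\Sigma+tI)+nT$, which tends to $-\infty$ as $t\downarrow0$. ∎

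## E Proof of Proposition 5

The matrix $G=\Sigma_\xi^{-1/2}\Xi$ has independent standard normal entries, and

$$\|\Delta\Xi\|^2\le\|\Sigma_\xi\|\,\|G\Pi\|_{\rm F}^2.$$

*(i)* We have $\|G\Pi\|_{\rm F}^2\le\|G\|_{\rm F}^2\sim\chi^2_{nT}$.

*(ii)* Conditionally on $\mathcal S$, the $n$ rows of $G$ are independent standard normal vectors, each projected onto a fixed subspace of dimension $n+m$. Thus $\|G\Pi\|_{\rm F}^2\sim\chi^2_{n(n+m)}$.

*(iii)* Let $g_k$ and $\zeta_k$ be the columns of $G$ and $\mathcal S$, and let $V=\mathcal S\mathcal S^\top$. For a fixed $M\in\mathbb R^{n\times(n+m)}$, conditioning successively on the past gives

$$\mathbb E\prod_{k=0}^{T-1}\exp\Big(g_k^\top M\zeta_k-\tfrac12\|M\zeta_k\|^2\Big)=1.$$

Average this identity over matrices $M$ with independent $\mathcal N(0,1/\kappa)$ entries. Tonelli's theorem and completion of the square in each row of $M$ give

$$\mathbb E\big[\det(I+V/\kappa)^{-n/2}e^{R/2}\big]=1,\qquad R=\operatorname{tr}\big(G\mathcal S^\top(V+\kappa I)^{-1}\mathcal SG^\top\big).$$

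By Markov's inequality, with probability at least $1-\delta$,

$$R\le n\log\det(I+V/\kappa)+2\log(1/\delta).$$

Finally, $\Pi=\mathcal S^\top V^{-1}\mathcal S$ and $V^{-1}\preceq(1+\kappa/\sigma_{\min}^2(\mathcal S))(V+\kappa I)^{-1}$. Hence $\|G\Pi\|_{\rm F}^2\le(1+\kappa/\sigma_{\min}^2(\mathcal S))R$. ∎

## F Proof of Proposition 6

Stability and controllability hold for $0<\epsilon<1$. The first two columns of $\mathcal S$ have determinant $\epsilon+\xi_0$, which is almost surely nonzero, also at $\epsilon=0$.

Let $\xi=[\xi_0;\xi_1;\xi_2]$ and $D_\epsilon=\|\Delta\Xi\|^2=\|\Pi\xi\|^2\le\|\xi\|^2$. We show that the mean of $D_\epsilon$ is too large for the asserted quantile bounds to hold.

At $\epsilon=0$, the rows of $\mathcal S$ are $(1,1,1)$ and $(0,\xi_0,\xi_0+\xi_1)$. The vector $(\xi_1,-\xi_0-\xi_1,\xi_0)$ is orthogonal to both, so

$$\|\xi\|^2-D_0=\frac{(\xi_0\xi_2-\xi_1^2)^2}{2(\xi_0^2+\xi_0\xi_1+\xi_1^2)}.$$

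Write $(\xi_0,\xi_1)=r(\cos\varphi,\sin\varphi)$, where $\varphi$ is uniform and independent of $r$, and $\mathbb Er^2=2$. Put $s=\sin2\varphi$. Averaging over $\xi_2$ and $r$, and then symmetrizing under $\varphi\mapsto\pi/2-\varphi$, gives

$$3-\mathbb ED_0=\mathbb E\,\frac{\cos^2\varphi+2\sin^4\varphi}{2+s}=\mathbb E\,\frac{3-s^2}{2(2+s)}=\mathbb E\Big[\frac{2-s}{2}-\frac1{2(2+s)}\Big].$$

Since $\mathbb Es=0$ and $\mathbb E[(2+s)^{-1}]=1/\sqrt3$, we obtain

$$\mathbb ED_0=2+\frac1{2\sqrt3}>2.28.$$

The projector $\Pi$ is continuous in $\mathcal S$ wherever $\mathcal S$ has full row rank. By dominated convergence, $\mathbb ED_\epsilon>2.28$ for all sufficiently small $\epsilon>0$.

Fix such an $\epsilon$, and suppose that no $\delta$ as in the proposition exists. Since $Q_{\chi^2_2}(1-\delta)=2\log(1/\delta)$, this means that

$$\mathbb P(D_\epsilon>t)\le e^{-t/2}\qquad\text{for all }t\ge q:=2\log2.$$

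For $0\le t\le q$, the density of $\xi$ is at least $\frac12(2\pi)^{-3/2}$ on the ball of radius $\sqrt t$. Hence

$$\mathbb P(D_\epsilon\le t)\ge\mathbb P(\|\xi\|^2\le t)\ge\frac{t^{3/2}}{3\sqrt{2\pi}}.$$

Integrating the tail of $D_\epsilon$ over the two ranges gives

$$\mathbb ED_\epsilon\le q-\frac{2q^{5/2}}{15\sqrt{2\pi}}+1<1.39-0.12+1=2.27,$$

a contradiction. ∎

## References

[1] J. Pilipovsky, P. Tsiotras, DUST: A framework for data-driven density steering, arXiv:2408.02777.

[2] S. Chen, H. Wang, M. Morari, V. M. Preciado, N. Matni, Robust closed-loop model predictive control via system level synthesis, IEEE Conference on Decision and Control, 2020. arXiv:1911.06842.

[3] J. Anderson, J. C. Doyle, S. H. Low, N. Matni, System level synthesis, Annual Reviews in Control 47 (2019) 364–393.

[4] M. Bujarbaruah, U. Rosolia, Y. R. Stürz, F. Borrelli, A simple robust MPC for linear systems with parametric and additive uncertainty, arXiv:2103.12351.

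[5] S. Chen, V. M. Preciado, M. Morari, N. Matni, Robust model predictive control with polytopic model uncertainty through system level synthesis, Automatica 162 (2024).

[6] A. P. Leeman, J. Sieber, S. Bennani, M. N. Zeilinger, Robust optimal control for nonlinear systems with parametric uncertainties via system level synthesis, arXiv:2304.00752.

[7] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Transactions on Automatic Control 11 (1966) 228–238.

[8] D. Ho, A system level approach to discrete-time nonlinear systems, arXiv:2004.08004.

[9] T. W. Anderson, An Introduction to Multivariate Statistical Analysis, 3rd ed., Wiley, 2003.

[10] V. H. de la Peña, T. L. Lai, Q.-M. Shao, Self-Normalized Processes: Limit Theory and Statistical Applications, Springer, 2009.

[11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, Advances in Neural Information Processing Systems 24, 2011.

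[12] D. A. Dickey, W. A. Fuller, Likelihood ratio statistics for autoregressive time series with a unit root, Econometrica 49 (1981) 1057–1072.
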